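# Difference of Convex Regression from Logarithmically Many Samples under Every Log-Concave Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression over differences of convex (DC) functions on $[-1,1]^d$ with bounded DC seminorm. The standard risk bounds for this class require exponentially many samples in $d$. We prove that for every log-concave law of the predictors, $\exp(\mathrm{poly}(1/\epsilon))\log d$ samples suffice for error $\epsilon$. Neither sparsity nor independence is assumed. More generally, for every norm, the metric entropy of DC functions is controlled by that of linear functions, up to factors that depend only on $\epsilon$. The logarithm in $d$ is optimal, an exponential dependence on $1/\epsilon$ is necessary, and the result fails without log-concavity. The proof rests on the decay of matrix entropy along the diffusion of the moment map.

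## 1 Introduction

We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with $X_i\sim P$ on $[-1,1]^d$ and $\mathbb E[Y_i\mid X_i]=f(X_i)$. The goal is to estimate $f$ in $L^2(P)$.

Siahkamari et al. (2020) model $f$ as a difference of convex functions. They regularise with the *DC seminorm*, which bounds the $\ell_1$ norms of the gradients of the two convex parts. Their method is intended for small datasets in moderate to high dimension. Their risk bound, roughly $(d/n)^{2/(d+4)}$, says nothing in that regime, and they regard a sample complexity exponential in $d$ as inherent. We show that it is not inherent for any log-concave $P$, and in particular for the uniform law on any convex body.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and define
$$\mathcal F=\{f=\phi_1-\phi_2:\ \phi_1,\phi_2\text{ convex and 1-Lipschitz for }\|\cdot\|,\ |f(0)|\le1\}.$$
Convex Lipschitz functions extend from the cube to $\mathbb R^d$. So for the $\ell_\infty$ norm, $\mathcal F$ contains the unit ball of the DC seminorm, up to additive constants. Let $\mathcal L\subset\mathcal F$ be the 1-Lipschitz linear functions. Write $H_P(\mathcal G,\epsilon)$ for the logarithm of the size of a smallest $\epsilon$-net of $\mathcal G$ in $L^2(P)$. Throughout, $c$ and $C$ are positive absolute constants.

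**Theorem 1.** *Let $P$ be log-concave on $\mathbb R^d$ with $\mathbb E\|X\|^4\le1$. Let $0<\epsilon\le1$ and $K=\exp(C\epsilon^{-13})$. Then*
$$H_P(\mathcal F,\epsilon)\le K\big(1+H_P(\mathcal L,1/K)\big).$$
*Further, $H_P(\mathcal F,\epsilon)\le K\log(2d)$ for the $\ell_\infty$ norm, and $H_P(\mathcal F,\epsilon)\le K\log^3(2d)$ for every norm.*

**Corollary 2.** *Let $P$ be log-concave on $[-1,1]^d$, and use the $\ell_\infty$ norm. There is an estimator $\hat f$, depending on $P$ and $\epsilon$, such that for all $f\in\mathcal F$ and all responses with $|Y|\le4$,*
$$\mathbb E\|\hat f-f\|_{L^2(P)}^2\le\epsilon^2\qquad\text{whenever}\qquad n\ge\exp(C\epsilon^{-13})\log(2d).$$
*The same holds on the unit ball of any norm, with $\log^3(2d)$ in place of $\log(2d)$.*

Thus DC functions can be estimated consistently as soon as $\log d=o(n)$. This is the same threshold as for $\ell_1$-constrained linear regression. In §4.2 we show that:

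1. the uniform design requires $e^{c/\epsilon}\log d$ samples;
2. some designs with independent coordinates require $d^{c/\epsilon}$ samples;
3. uniform convergence over $\mathcal F$ fails for $n\le e^{cd}$, so it cannot explain the theorem.

The result is statistical. Our estimator uses $P$ and is not computationally efficient, and the exponent 13 is not sharp.

### 1.1 Connections to Existing Results

**Convex regression in fixed dimension** has minimax rate $n^{-4/(d+4)}$ for Lipschitz functions, by the entropy bounds of Bronshtein (1976). See Balázs et al. (2015), Han and Wellner (2016), and Kur and Putterman (2022), who also take the design as known. These bounds are trivial for subexponential $n$. For the neighbouring problem of log-concave density estimation, exponentially many samples are necessary (Kur et al., 2019).

**Dimension-free structure theorems** are known for special designs. Friedgut (1998) and Feldman and Vondrák (2015) treat the Boolean cube, and Austin (2016) treats $\ell_\infty$-Lipschitz functions on products of connected spaces. De et al. (2024) and Nadimpalli (2026) treat Gaussian suprema. All of these rely on a product or Gaussian structure. Our use of hypercontractivity in §3.1 follows Friedgut's idea.

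**Learning under log-concave measures** was studied by Bizeul and Klartag (2025a), for Euclidean Lipschitz functions in isotropic position. They obtain sample complexity $d^{O(1/\epsilon^2)}$ under a polynomial approximation hypothesis. They also show that the entropy of this larger class is polynomially large in $d$.

**Moment maps** are our main tool. We use their geometry as developed by Cordero-Erausquin and Klartag (2015), Klartag (2014), Kolesnikov (2014) and Fathi (2019). Lemma 3 is the matrix Bakry–Émery inequality of Li, Junge and LaRacuente (2020). Lemma 4 extends second-moment estimates of Chen and Klartag (2026) and Letwin (2026) to all moments, by differentiating in the exponent as in Gross (1975). Lemma 5 is a variant of the Gaussian comparisons of Eldan and Lehec (2014) and Bizeul and Klartag (2025b). No bound on the Kannan–Lovász–Simonovits constant is used.

## 2 A brief introduction to the moment diffusion

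In §§2–3, $\mu=e^{-V}dx$ has mean zero and identity covariance, and $\mathbb E_\mu\|X\|^4\le1$. We also take $V$ smooth, with $\alpha I\preceq D^2V\preceq\beta I$ for some $\alpha,\beta>0$. No estimate will depend on $\alpha$ or $\beta$, and §4.1 reduces Theorem 1 to this case.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for $L^p$ norms, and $T$ for the unit ball of the norm dual to $\|\cdot\|$. For $\theta\in T$ we have $|\theta|^2=\mathbb E\langle\theta,X\rangle^2\le1$.

There is a smooth $\psi$ with $\beta^{-1}I\preceq D^2\psi\preceq\alpha^{-1}I$ whose gradient pushes $e^{-\psi}dy$ forward to $\mu$ (Appx. A). The weighted manifold $(\mathbb R^d,D^2\psi,e^{-\psi}dy)$ is therefore complete. Its Bakry–Émery Ricci curvature is at least $1/2$ (Kolesnikov, 2014, Theorem 4.3; see Klartag, 2014, §1).

In the coordinates $x=\nabla\psi(y)$, set $\tau(x)=D^2\psi(y)$. The Dirichlet form and generator are
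$$\mathcal E(u)=\mathbb E\langle\nabla u,\tau\nabla u\rangle,\qquad Lu=\operatorname{tr}(\tau D^2u)-\langle x,\nabla u\rangle.$$
The matrix $\tau$ is a *Stein kernel*: $\mathbb E[Xu(X)]=\mathbb E[\tau\nabla u(X)]$. In particular $\mathbb E\tau=I$.

Let $Q_t=e^{tL}$, acting entrywise on vectors and matrices. Let $(X_t)_{t\in\mathbb R}$ be the stationary reversible diffusion
$$dX_t=-X_t\,dt+\sqrt{2\tau(X_t)}\,dB_t.$$
Linear functions satisfy $Q_t\ell=e^{-t}\ell$.

We use three standard consequences of curvature $1/2$ (Bakry et al., 2014, Chapters 4–5).

- *Log-Sobolev inequality.* If $\|u\|_2=1$, then $\mathbb E[u^2\log u^2]\le4\mathcal E(u)$.
- *Hypercontractivity.* We have $\|Q_tu\|_{1+e^t}\le\|u\|_2$. Hence, if $u$ lies in the spectral subspace $[0,k]$ of $-L$, then
$$\|u\|_q\le q^k\|u\|_2\qquad(q\ge2).\tag{1}$$
- *Reverse Poincaré inequality.* We have $2(e^t-1)\langle\nabla Q_tu,\tau\nabla Q_tu\rangle\le Q_t(u^2)$. Taking $u$ linear and $t=\log2$ gives
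$$\sup_{\theta\in T}\langle\theta,\tau\theta\rangle\le g:=2Q_{\log2}(\|\cdot\|^2),\qquad\mathbb Eg^2\le4.\tag{2}$$

For a function $A$ with values in positive semidefinite matrices, define
$$\operatorname{Ent}(A)=\mathbb E\operatorname{tr}(A\log A)-\operatorname{tr}(\mathbb EA\log\mathbb EA),\qquad \mathcal I(A)=\mathbb E\sum_k\operatorname{tr}(\nabla_kA\,\nabla_k\log A).$$
The derivatives are taken along an orthonormal frame of the manifold.

**Lemma 3.** *If the spectrum of $A$ stays in a compact subset of $(0,\infty)$ and its entries have finite energy, then $\operatorname{Ent}(A)\le\mathcal I(A)$. Whenever $\mathbb E[\operatorname{tr}A\log^+\operatorname{tr}A]<\infty$, we have $\operatorname{Ent}(Q_tA)\le e^{-t}\operatorname{Ent}(A)$.*

The proof is recalled in Appx. B.

### 2.1 The size of the Stein kernel

On any fixed $m$-dimensional subspace, $\tau$ has size $O(\log m)$, whatever the ambient dimension.

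**Lemma 4.** *Let $\tau_U$ be the compression of $\tau$ to a subspace $U$ with $\dim U\le m$. Then $\mathbb E\operatorname{tr}\tau_U^q\le mq^q$ for all $q\ge1$. Consequently,*
$$(\mathbb E\|\tau_U\|_{\rm op}^2)^{1/2}\le C\log(2m).\tag{3}$$

*Proof.* We first bound the matrix entropy of $\tau^q$. Work in the coordinates $y$ and put $H=D^2\psi$. There $Lu=\operatorname{tr}(H^{-1}D^2u)-\langle\nabla V(\nabla\psi),\nabla u\rangle$. Differentiating $\log\det H=V(\nabla\psi)-\psi$ twice gives
$$LH=-H+H(D^2V)H+J,\qquad J_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_i)$. Set $c_{ijk}=\psi_{ijk}/\sqrt{\lambda_i\lambda_j\lambda_k}$, which is symmetric in its indices. Dropping the nonnegative term involving $D^2V$, we obtain
$$\begin{aligned}\tfrac1qL\operatorname{tr}H^q+\operatorname{tr}H^q&\ge\sum_{ijk}c_{ijk}^2\Big(\lambda_i^q+\lambda_i\lambda_j\frac{\lambda_i^{q-1}-\lambda_j^{q-1}}{\lambda_i-\lambda_j}\Big)\\&=\sum_{ijk}c_{ijk}^2\,\frac{\lambda_i+\lambda_j}2\,\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}=:\Xi.\end{aligned}$$
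The equality follows by symmetrising in $i$ and $j$. Divided differences are read as derivatives when $\lambda_i=\lambda_j$.

The function $\operatorname{tr}H^q$ is bounded, and its image under $L$ is bounded below. Itô's formula, Fatou's lemma and stationarity give $\mathbb EL\operatorname{tr}H^q\le0$. Hence $\mathbb E\Xi\le\mathbb E\operatorname{tr}H^q$.

On the other hand,
$$\mathcal I(H^q)=q\,\mathbb E\sum_{ijk}c_{ijk}^2\,\lambda_i\lambda_j\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}\le q\,\mathbb E\Xi,$$
because $ab\frac{\log a-\log b}{a-b}\le\sqrt{ab}\le\frac{a+b}2$. Lemma 3 now yields $\operatorname{Ent}(H^q)\le q\,\mathbb E\operatorname{tr}H^q$.

This argument did not use the covariance of $\mu$. Applying an invertible linear map $S$ to $\mu$ replaces $H$ by $G=SHS^\top$. By continuity, for every matrix $S$,
$$\operatorname{Ent}(G^q)\le q\,\mathbb E\operatorname{tr}G^q.\tag{4}$$

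We now optimise over $S$. With $M=SS^\top$, let
$$\Phi_S(q)=\log\frac{\mathbb E\operatorname{tr}G^q}{\operatorname{tr}M^q},\qquad\Phi(q)=\max_{S\ne0}\Phi_S(q).$$
By homogeneity the maximum is over a compact set. So $\Phi$ is locally Lipschitz, and for almost every $q$ we have $\Phi'(q)=\Phi_S'(q)$ at a maximiser $S$.

Vary this maximiser to $e^{sZ}S$, with $Z$ symmetric. The first-order condition is $\mathbb EG^q=e^{\Phi(q)}M^q$. Therefore
$$q\Phi'(q)=\frac{\mathbb E\operatorname{tr}(G^q\log G^q)}{\mathbb E\operatorname{tr}G^q}-\frac{\operatorname{tr}(M^q\log M^q)}{\operatorname{tr}M^q}=\frac{\operatorname{Ent}(G^q)}{\mathbb E\operatorname{tr}G^q}+\Phi(q)\le q+\Phi(q).$$
Thus $(\Phi/q)'\le1/q$. Since $\mathbb EH=I$, we have $\Phi(1)=0$, and so $\Phi(q)\le q\log q$. Take $S$ to be the projection onto $U$. For (3), take $q=2+\log m$. ∎

Lemma 4 yields the following Sudakov inequality, proved in Appx. C.

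**Lemma 5.** *Let $\theta_1,\dots,\theta_N$, with $N\ge3$, lie in a subspace of dimension at most $m$. Suppose $|\theta_j|\le1$ and $|\theta_i-\theta_j|\ge\delta$ for $i\ne j$. Then*
$$\delta\sqrt{\log N}\le C\log^{3/2}(2m\log N)\Big(1+\mathbb E\max_j\langle\theta_j,X\rangle\Big).$$

## 3 The Structure of DC Functions

The argument has three steps.

1. The smoothed gradient of a convex function nearly lies in a subspace of bounded dimension.
2. Over a short run of the diffusion, the function is therefore nearly affine in boundedly many linear features.
3. All functions with this local property lie near one function space of bounded dimension.

Fix $0<t\le t_0$, where $t_0$ is a small absolute constant, and set
$$m(\delta)=\big\lceil\exp\big(8t^{-1}\log^2(1/\delta)\big)\big\rceil.$$

### 3.1 Smoothed gradients have low rank

Let $a:\mathbb R^d\to T$ be measurable and let $b=Q_ta$. Then $b$ also takes values in $T$. Let $\Pi_m$ project onto the top $m$ eigenvectors of $\mathbb E[bb^\top]$, with $\Pi_m=I$ for $m\ge d$.

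**Proposition 6.** *For all $0<\delta\le t^4$, we have $\|b-\Pi_{m(\delta)}b\|_2\le\delta^{1/4}$.*

*Proof.* The claim is trivial once $m(\delta)\ge d$. It therefore suffices to deduce it at $\delta$ from its validity at $\delta^{16}$. This downward induction removes the ambient dimension. Put $m=m(\delta)$ and $m'=m(\delta^{16})$, and assume $\|b-\Pi_{m'}b\|_2\le\delta^4$.

*A small net.* Let $\Omega=\{x:|b(x)-\Pi_{m'}b(x)|\le\delta^3\}$, so that $\mu(\Omega^c)\le\delta^2$. Put $q=\delta^{-3}$. Suppose that $\Pi_{m'}b(\Omega)$ contains $N=\lceil e^q\rceil$ points $\theta_j$ at mutual distance at least $\delta$.

Each $\theta_j$ is within $\delta^3$ of $T$. Linear functions of a log-concave vector are subexponential, so
$$\mathbb E\max_j\langle\theta_j,X\rangle\le\mathbb E\|X\|+C\delta^3\log N\le C.$$
Lemma 5, in dimension $m'$, gives
$$\delta^{-1/2}\le Ct^{-3/2}\log^3(1/\delta)\le C\delta^{-3/8}\log^3(1/\delta).$$
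This is false if $t_0$ is small. Hence $\Pi_{m'}b(\Omega)$ has a $\delta$-net $\Theta$ of at most $e^q$ points.

*Hypercontractivity.* Let $\Pi=\Pi_{m'}-\Pi_m$ and $k=t^{-1}\log(1/\delta)$. Let $v$ be the entrywise projection of $\Pi b$ onto the spectral subspace $[0,k]$ of $-L$. Then
$$\|v\|_2\le1,\qquad\|\Pi b-v\|_2\le e^{-kt}\|a\|_2\le\delta.$$
The matrix $\mathbb E[bb^\top]$ has trace at most 1, so its eigenvalues beyond the $m$-th are at most $1/m$. Thus for $|\theta|\le1$,
$$\|\langle\theta,v\rangle\|_2\le\|\langle\theta,\Pi b\rangle\|_2\le m^{-1/2}.$$
By (1) and the definition of $m(\delta)$,
$$\mathbb E\max_{\theta\in\Theta}|\langle\theta,v\rangle|\le|\Theta|^{1/q}q^km^{-1/2}\le e\cdot\exp\big(-t^{-1}\log^2(1/\delta)\big)\le\delta.$$

*Conclusion.* We have $\|v\|_2^2=\mathbb E\langle\Pi_{m'}b,v\rangle$. The set $\Omega^c$ contributes at most $\delta$ to this expectation. On $\Omega$, rounding $\Pi_{m'}b$ to $\Theta$ costs at most $\delta$. So $\|v\|_2^2\le3\delta$, and
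$$\|b-\Pi_mb\|_2^2\le\delta^8+\delta^2+3\delta\le\delta^{1/2}.\qquad∎$$

### 3.2 Convex functions are locally affine in few features

For a finite-dimensional space $\mathcal A$ of affine functions, define the *local residual*
$$\mathcal R_{\mathcal A}(u)=\int\min_{h\in\mathcal A}Q_t\big[(u-h)^2\big](x)\,d\mu(x).$$
The minimising $h$ may depend on $x$. This is a quadratic form with $0\le\mathcal R_{\mathcal A}(u)\le\|u\|_2^2$, and it decreases as $\mathcal A$ grows.

Fitting constants alone gives residual $O(t)$ for Lipschitz functions. We need $o(t)$, and convexity provides it.

**Proposition 7.** *Let $m=m(t^{10})$, and let $\mathcal N$ be a Euclidean $1/m$-net of $T$. For every convex 1-Lipschitz $\phi$ there is a space $\mathcal A$, spanned by the constants and $m$ linear functions from $\mathcal N$, such that*
$$\mathcal R_{\mathcal A}(\phi)\le Ct^{4/3}.$$

*Proof.* Let $a(x)\in T$ be a measurable subgradient of $\phi$. Set $b=Q_ta$ and
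$$\Delta=X_t-e^{-t}X_0=\int_0^te^{-(t-s)}\sqrt{2\tau(X_s)}\,dB_s.$$

*Step 1: linearisation with slope $b$.* Let
$$R=\phi(X_t)-\phi(X_0)-\langle b(X_0),X_t-X_0\rangle.$$
The Bregman divergence $D(x,y)=\phi(x)-\phi(y)-\langle a(y),x-y\rangle$ is nonnegative. By stationarity,
$$\mathbb ED(X_s,X_0)=(1-e^{-s})\,\mathbb E\langle a(X_0),X_0\rangle\le s.$$
Reversibility and the Markov property give $\mathbb E[a(X_{-t})\mid X_0,X_t]=b(X_0)$. Hence
$$R=\mathbb E\big[D(X_t,X_{-t})-D(X_0,X_{-t})\mid X_0,X_t\big],$$
and so $\|R\|_1\le3t$.

For any measurable $\theta:\mathbb R^d\to T$, (2) and the Burkholder–Davis–Gundy inequality give $\|\langle\theta(X_0),\Delta\rangle\|_4\le C\sqrt t$. The same bound then holds with $X_t-X_0$ in place of $\Delta$. By convexity,
$$\langle a(X_0),X_t-X_0\rangle\le\phi(X_t)-\phi(X_0)\le\langle a(X_t),X_t-X_0\rangle.$$
Using reversibility for the right-hand side, we get $\|R\|_4\le C\sqrt t$. Therefore
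$$\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}\le Ct^{2/3}.$$

*Step 2: removing the tail of $b$.* Suppose $w$ takes values in a subspace $U$ of dimension at most $r$, and $|w|\le1$. Itô's isometry, Cauchy–Schwarz and (3) give
$$\mathbb E\langle w(X_0),\Delta\rangle^2\le2\int_0^t\mathbb E\big[|w(X_0)|^2\|\tau_U(X_s)\|_{\rm op}\big]ds\le Ct\|w\|_2\log(2r).\tag{5}$$

Let $\delta_j=t^{10\cdot2^j}$ and $w_j=(\Pi_{m(\delta_{j+1})}-\Pi_{m(\delta_j)})b$, so that $b-\Pi_mb=\sum_{j\ge0}w_j$. By Proposition 6 and (5),
$$\|\langle w_j(X_0),\Delta\rangle\|_2^2\le C\delta_j^{1/4}\log^2(1/\delta_j)\le C\delta_j^{1/5}.$$
Summing the norms gives $\|\langle(b-\Pi_mb)(X_0),\Delta\rangle\|_2\le Ct$.

*Step 3: rounding the subspace.* By the singular value decomposition, $\Pi_mb=\sum_i\xi_i\theta_i$ with at most $m$ terms. Here the $\xi_i$ are orthonormal in $L^2(\mu)$ and $\theta_i=\mathbb E[\xi_ib]$. Since $T$ is convex and symmetric and $\mathbb E|\xi_i|\le1$, each $\theta_i$ lies in $T$.

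Choose $\theta_i'\in\mathcal N$ within $1/m$ of $\theta_i$. Let $\tilde b(x)$ be the orthogonal projection of $\Pi_mb(x)$ onto the span of the $\theta_i'$. The difference $w=\Pi_mb-\tilde b$ takes values in a space of dimension at most $m$, satisfies $|w|\le1$, and has
$$\|w\|_2\le\Big\|\sum_i\xi_i(\theta_i-\theta_i')\Big\|_2\le m^{-1/2}.$$
By (5), $\|\langle w(X_0),\Delta\rangle\|_2\le Ct$.

Let $\mathcal A$ be spanned by $1$ and the functions $\langle\theta_i',\cdot\rangle$. For each $x$, it contains
$$h_x(y)=\phi(x)-(1-e^{-t})\langle b(x),x\rangle+\langle\tilde b(x),y-e^{-t}x\rangle.$$
Finally,
$$\phi(X_t)-h_{X_0}(X_t)=R+\langle(b-\tilde b)(X_0),\Delta\rangle,$$
and the right-hand side has $L^2$ norm at most $Ct^{2/3}$. ∎

### 3.3 From local to global approximation

**Proposition 8.** *For every $\mathcal A$ of dimension $r\ge1$, there is a subspace $W_{\mathcal A}\subset L^2(\mu)$ with*
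$$\log\dim W_{\mathcal A}\le\frac4t\Big(\log(2r)+\frac4t\Big)$$
*such that every $u$ of finite energy satisfies*
$$\operatorname{dist}(u,W_{\mathcal A})^2\le t\,\mathcal E(u)+\frac4t\,\mathcal R_{\mathcal A}(u).\tag{6}$$

*Proof.* The right-hand side of (6) is a closed nonnegative quadratic form. Let $W_{\mathcal A}$ be its spectral subspace for $[0,1]$. Then (6) follows from the spectral theorem, and it remains to bound the dimension.

Take orthonormal $u_1,\dots,u_N\in W_{\mathcal A}$. Set $F=(u_1,\dots,u_N)/\sqrt N$ and $A=FF^\top$. Then
$$\mathbb EA=I/N,\qquad\sum_i\mathcal E(F_i)\le1/t,\qquad\sum_i\mathcal R_{\mathcal A}(F_i)\le t/4.$$
The log-Sobolev inequality applied to $|F|$ gives
$$\operatorname{Ent}(A)=\mathbb E\big[|F|^2\log|F|^2\big]+\log N\le4/t+\log N.\tag{7}$$

Fix $x$, and project each $F_i$ onto $\mathcal A$ in $L^2(Q_t(x,\cdot))$. The resulting vector function takes values in a subspace of $\mathbb R^N$ of dimension at most $r$. Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $Q_tA(x)$. Then $p(x)=\sum_{i>r}\gamma_i$ is at most the total squared error of these projections. Hence $\mathbb Ep\le t/4$.

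Put $s(x)=\sum_i\gamma_i$. Splitting the indices at $r$ gives
$$-\sum_i\gamma_i\log(\gamma_i/s)\le s\log(2r)+p\log N.$$
Since $\mathbb Es=1$, we have $\mathbb E[s\log s]\ge0$. It follows that
$$\operatorname{Ent}(Q_tA)\ge(1-t/4)\log N-\log(2r).$$
By Lemma 3 and (7), the left-hand side is at most $(1-t/2)\log N+4/t$. Rearranging bounds $\log N$ as claimed. ∎

## 4 Analysis

### 4.1 Entropy and statistical risk

*Proof of Theorem 1.* We first reduce to the setting of §2. Let $P_\eta$ have density proportional to $e^{-\eta|x|^2}\,(P*N(0,\eta I))$. Its potential is smooth, with Hessian between $2\eta I$ and $(2\eta+\eta^{-1})I$.

As $\eta\to0$, $P_\eta\to P$ in the Wasserstein distance $W_4$. So $L^2$ distances converge uniformly over uniformly Lipschitz functions, and it suffices to treat $P_\eta$ for small $\eta$.

Translate $P_\eta$ to have mean zero, which only decreases distances between linear functions. Divide the norm and the functions by 3, and choose linear coordinates in which the covariance is $I$. We are now in the setting of §2. All scales have changed by absolute factors, and $\|f\|_2\le C$ throughout the class.

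Let $t=c\epsilon^6$, and take $m$ and $\mathcal N$ from Proposition 7. Apply that proposition to both convex parts of $f$. We obtain a space $\mathcal A$ with
$$\dim\mathcal A\le2m+1,\qquad\mathcal R_{\mathcal A}(f)\le Ct^{4/3},$$
chosen from a list of at most $|\mathcal N|^{2m}$ spaces. Also $\mathcal E(f)\le8$ by (2). For $c$ small, Proposition 8 gives
$$\operatorname{dist}(f,W_{\mathcal A})\le Ct^{1/6}\le\epsilon/4,\qquad\log\dim W_{\mathcal A}\le Ct^{-2}\log^2(1/t)\le C\epsilon^{-13}.$$

Cover the ball of radius $C$ in each $W_{\mathcal A}$ at scale $\epsilon/4$, and move the centres that are used into the class. This gives
$$H_\mu(\mathcal F,\epsilon)\le2m\log|\mathcal N|+\exp(C\epsilon^{-13})\log(C/\epsilon).$$
Since $m\le\exp(C\epsilon^{-13})$ and we may take $\log|\mathcal N|=H_\mu(\mathcal L,1/m)$, the first claim follows.

For the $\ell_\infty$ norm, $\mathcal L$ is the convex hull of the functions $\pm x_i$. Maurey's lemma then gives $H_P(\mathcal L,\zeta)\le\lceil\zeta^{-2}\rceil\log(2d)$.

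For a general norm, take $\mathcal N$ to be a maximal $1/m$-separated set. Lemma 5 and the volume bound $\log|\mathcal N|\le d\log(3m)$ give $\log|\mathcal N|\le Cm^2\log^3(2dm)$. In both cases, enlarging $C$ completes the proof. ∎

*Proof of Corollary 2.* Let $\hat f$ minimise the empirical squared error over a smallest $\epsilon/2$-net of $\mathcal F$. Members of $\mathcal F$ are bounded by 3 on the unit ball. The oracle inequality for least squares over a finite bounded class (Györfi et al., 2002, Theorem 7.1) gives
$$\mathbb E\|\hat f-f\|_{L^2(P)}^2\le2(\epsilon/2)^2+C\,\frac{1+H_P(\mathcal F,\epsilon/2)}n.$$
Now apply Theorem 1. ∎

### 4.2 Lower bounds

In this subsection the norm is $\ell_\infty$. The proof of the following is in Appx. D.

**Proposition 9.** *Let $k\ge C$ be an integer.*

*(a) If $P$ is uniform on $[-1,1]^d$ and $d\ge e^k$, then $H_P(\mathcal F,c/k)\ge ce^{k/8}\log d$.*

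*(b) If the coordinates are independent Bernoulli$(k/d)$ variables and $d\ge2k$, then $H_P(\mathcal F,c/k)\ge c(d/k)^k$.*

*(c) If $P$ is uniform and $n\le e^{cd}$ is even, then with probability at least $1-Ce^{-cd}$,*
$$\sup_{f\in\mathcal F}\frac2n\Big(\sum_{i\le n/2}f(X_i)-\sum_{i>n/2}f(X_i)\Big)\ge\frac18.$$

*All three bounds are witnessed by convex functions.*

**On optimality.** Take responses $Y\in\{-4,4\}$, so that each observation carries at most one bit about $f$. Fano's inequality then turns (a) and (b) into lower bounds of the same order on the sample size needed for error $c/k$. So the factor $\log d$ in Corollary 2 is exact, and log-concavity cannot be replaced by independence.

**On empirical discrepancy.** The quantity in (c) is the discrepancy that drives the guarantee of Siahkamari et al. It stays bounded away from zero for exponentially many samples, although logarithmically many suffice for estimation.

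## 5 Discussion

The DC seminorm measures gradients in the norm dual to that of the domain. Under a log-concave design, this normalisation removes the curse of dimensionality at every fixed accuracy. The ambient dimension enters only through the choice of boundedly many linear features.

**Wider context.** We leave two questions open. The first is the right power of $1/\epsilon$ in the exponent, which lies between 1 and 13. The second is whether one estimator works for all log-concave designs. The spaces $W_{\mathcal A}$ depend on $P$, and we have not shown that $f$ is globally close to a function of the selected features alone. Our estimator needs only $L^2(P)$ distances within $\mathcal F$, so sufficiently many unlabelled points can replace knowledge of $P$. Corollary 2 then bounds the number of labels.

## Appendix

### A Existence of the moment map with Hessian bounds

We use Caffarelli's (2000) contraction theorem. If $D^2u\preceq\lambda I$ and $D^2v\succeq\kappa I$, then the Brenier map from $e^{-u}$ to $e^{-v}$ is $\sqrt{\lambda/\kappa}$-Lipschitz.

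Let $\mathcal C$ be the set of $u$ with $u(0)=0$, $\nabla u(0)=0$ and $\beta^{-1}I\preceq D^2u\preceq\alpha^{-1}I$ in the sense of distributions. It is convex, and compact for locally uniform convergence.

For $u\in\mathcal C$, let $\nabla w$ be the Brenier map from the normalised measure $e^{-u}$ to $\mu$. Caffarelli's theorem, applied to this map and its inverse, gives $\beta^{-1}I\preceq D^2w\preceq\alpha^{-1}I$. Let $y_0$ minimise $w$. The map $u\mapsto w(\cdot+y_0)-w(y_0)$ sends $\mathcal C$ to itself, and it is continuous by stability of Brenier maps. It has a fixed point $u$ by the Schauder–Tychonoff theorem.

Since $\mu$ is centred,
$$\int\nabla u(y-y_0)e^{-u(y)}dy=0=\int\nabla u(y)e^{-u(y)}dy.$$
Pairing the difference with $y_0$ and using strong convexity gives $y_0=0$. So $\psi=u+\text{const}$ has the required properties. Smoothness follows from interior regularity for the Monge–Ampère equation and bootstrapping. ∎

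### B Proof of Lemma 3

On a complete manifold of curvature at least $1/2$,
$$d(Q_tu)_x(\xi)=\mathbb E_x\big[du_{X_t}(W_t\xi)\big].$$
Here $W_t$ is damped parallel transport. It does not depend on $u$, and $\|W_t\|_{\rm op}\le e^{-t/2}$ (Bakry, 1987).

The integrand of $\mathcal I(A)$ is $\sum_k\gamma(A,\nabla_kA)$, where
$$\gamma(A,B)=\int_0^\infty\operatorname{tr}\big[B(A+sI)^{-1}B(A+sI)^{-1}\big]ds.$$
This is a nonnegative quadratic form in $B$, and it is jointly convex in $(A,B)$ (Lieb, 1973). Jensen's inequality therefore gives $\mathcal I(Q_tA)\le e^{-t}\mathcal I(A)$.

Since $\frac d{dt}\operatorname{Ent}(Q_tA)=-\mathcal I(Q_tA)$, integrating over $t\ge0$ gives $\operatorname{Ent}(A)\le\mathcal I(A)$. Applying this to $Q_tA$ and using Grönwall's inequality gives the exponential decay.

For bounded $A$, apply the decay to $Q_\eta A+\eta I$ and let $\eta\to0$. The general case follows by truncation and dominated convergence. ∎

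### C Proof of Lemma 5

Let $U$ be the subspace, put $\lambda=\log N$, and set $\Psi(x)=\lambda^{-1}\log\sum_je^{\lambda\langle\theta_j,x\rangle}$. Then $0\le\Psi(x)-\max_j\langle\theta_j,x\rangle\le1$. The Hessian of $\Psi$ is positive semidefinite, is supported on $U$, and has trace at most $\lambda$.

Take independent $X^1,\dots,X^r\sim\mu$ and an independent standard Gaussian vector $G$. Set
$$S=r^{-1/2}\sum_iX^i,\qquad\bar\tau=r^{-1}\sum_i\tau(X^i),\qquad Z_s=\sqrt s\,S+\sqrt{(1-s)/2}\,G.$$
The Stein identities for $\mu$ and for $G$ give
$$\frac d{ds}\mathbb E\Psi(Z_s)=\tfrac12\mathbb E\operatorname{tr}\big[D^2\Psi(Z_s)(\bar\tau-I/2)\big]\ge-\tfrac\lambda4\,\mathbb P\big(\lambda_{\min}(\bar\tau_U)<1/2\big).$$

Let $v=\mathbb E\|\tau_U\|_{\rm op}^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-z\tau_U}\preceq e^{-z+z^2v/2}I$ for $z>0$. The matrix Laplace bound of Ahlswede and Winter (2002), with $z=1/(2v)$, gives
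$$\mathbb P\big(\lambda_{\min}(\bar\tau_U)<1/2\big)\le me^{zr/2}\|\mathbb Ee^{-z\tau_U}\|_{\rm op}^r\le me^{-r/(8v)}.$$

Choose $r=\lceil8v\log(2m\lambda)\rceil$. By (3), $r\le C\log^3(2m\lambda)$. Integrating over $s\in[0,1]$ yields
$$2^{-1/2}\,\mathbb E\max_j\langle\theta_j,G\rangle\le2+\sqrt r\,\mathbb E\max_j\langle\theta_j,X\rangle.$$
By Sudakov's minoration, the left-hand side is at least $c\delta\sqrt{\log N}$. ∎

### D Proof of Proposition 9

**(a)** Let $J=\lfloor e^{k/8}/4\rfloor$. Let $\ell_1,\dots,\ell_J$ be the averages over disjoint blocks of $k$ coordinates, all among the first $d/2$. Hoeffding's inequality gives $\mathbb P(\max_j\ell_j\le1/2)\ge3/4$.

The function $u\mapsto-\log\mathbb P(\ell_1\ge u)$ is nonnegative and convex, and is at most $k\log8$ at $u=3/4$. Its slope on $(-\infty,5/8]$ is therefore at most $17k$. With $\eta=1/(40k)$, it follows that
$$\mathbb P(\ell_1\ge u+\eta)\ge\tfrac12\mathbb P(\ell_1\ge u)\qquad(u\le1/2).$$
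So the disjoint events $A_j=\{\ell_j\ge\eta+\max_{i\ne j}\ell_i\}$ each have probability at least $3/(8J)$.

For a map $\pi$ from $[J]$ to the last $d/2$ coordinates, put
$$\phi_\pi(x)=\tfrac12\max_j\big(\ell_j(x)+\tfrac\eta2x_{\pi(j)}\big)\in\mathcal F.$$
On $A_j$ the maximum is attained at $j$. Hence $\|\phi_\pi-\phi_{\pi'}\|_2\ge c\eta$ whenever $\pi$ and $\pi'$ differ in at least $J/2$ places. The Gilbert–Varshamov bound supplies $\exp(cJ\log d)$ such maps.

**(b)** For $\omega:2^{[d]}\to\{0,1\}$, put
$$\phi_\omega(x)=\frac1{8k}\max_{|S|\le4k}\Big(2\sum_{i\in S}x_i-|S|+\omega(S)\Big)\in\mathcal F.$$
At the indicator of a set $S$ with $|S|\le4k$, its value is $(|S|+\omega(S))/(8k)$.

The binomial law with mean $k$ has median $k$. Together with Markov's inequality, this shows that the sets with $k\le|S|\le4k$ have total mass at least $1/4$. Each has mass at most $(k/d)^k$.

By Hoeffding's inequality, two independent uniform choices of $\omega$ disagree on such sets of total mass at least $1/16$, except with probability $\exp(-c(d/k)^k)$. Any cover at scale $c/k$ therefore has at least $\exp(c(d/k)^k)$ elements.

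**(c)** By Hoeffding's inequality and a union bound, with the stated probability $|X_i|^2\ge d/4$ for all $i$ and $\langle X_i,X_j\rangle\le d/8$ for all $i\ne j$. Take $f(x)=\max_{i\le n/2}\langle X_i,x\rangle/d$. ∎

## References

- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
- Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* 211.
- Bakry, D. (1987). Étude des transformations de Riesz dans les variétés riemanniennes à courbure de Ricci minorée. *Séminaire de Probabilités XXI*.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- Bizeul, P. and Klartag, B. (2025a). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
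- Bizeul, P. and Klartag, B. (2025b). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
- Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. Preprint.
- Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* 268.
- De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. (2024). Sparsifying suprema of Gaussian processes. Preprint.
- Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*.
- Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.
- Feldman, V. and Vondrák, J. (2015). Tight bounds on low-degree spectral concentration of submodular and XOS functions. *FOCS*.
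- Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
- Klartag, B. (2014). Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*. arXiv:1309.2767.
- Kolesnikov, A. V. (2014). Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.* 34.
- Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint.
- Kur, G. and Putterman, E. (2022). Efficient minimax optimal estimators for multivariate convex regression. arXiv:2205.03368.
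- Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.
- Li, H., Junge, M. and LaRacuente, N. (2020). Graph Hörmander systems. Preprint.
- Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.
- Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.
- Siahkamari, A., Gangrade, A., Kulis, B. and Saligrama, V. (2020). Piecewise linear regression via a difference of convex functions. *ICML*. arXiv:2007.02422.
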